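# The Price of Over-fitting a Black Box: Sharp Inverse Bounds for Deviations from ReLU Generators

Claude

*Autonomous unpublished manuscript*

## Abstract

A population that has drifted from a trained generator $H_0$ can be described by the deviating mixture model $(1-\lambda)H_0+\lambda\sum_{i\le K}p_iN(\theta_i,I)$. The known inverse bounds for this model do not say how their constants depend on the number $K$ of fitted components. We determine the worst case when $H_0$ is the output law of a ReLU network of any width, depth and latent dimension. For every non-affine network the constant is at least $K^{-K}e^{-O(K)}$, and a network with two ReLU units attains this order. In dimension one we classify all networks: the uniform constant for $\lambda$ has order $K^{-r/2}$ for an integer $r\ge0$, or $e^{-\Theta(K)}$, or $K^{-K}e^{O(K)}$. Consequently, when $K\sim\alpha\log n/\log\log n$ with $\alpha<1/2$, the deviated proportion can always be learned at rate $n^{\alpha-1/2+o(1)}$. This exponent is optimal, and for $\alpha>1/2$ uniformly consistent estimation can be impossible.

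## 1 Introduction

Generative models are costly to train, and the populations they describe keep changing. One remedy is to keep the trained law $H_0$ and explain the change by a few interpretable components. Do, Ho and Nguyen [4] formalized this as the *deviating mixture model*. With the location Gaussian kernel it reads

$$P_{\lambda G}=(1-\lambda)H_0+\lambda\,G*\gamma_d,\qquad \gamma_d=N(0,I_d),\tag{1}$$

where the proportion $\lambda\in[0,1]$ and the finitely supported mixing measure $G$ are unknown. Any known kernel covariance reduces to $I_d$ by a linear change of variables.

The true number $k_*$ of components is rarely known, so one fits $K>k_*$ of them. Under a linear independence condition called *distinguishability*, Theorem 3.4 of [4] gives the inverse bound

$$V(P_{\lambda G},P_{\lambda^*G_*})\ge C_2\,\overline W_2,\qquad \overline W_2:=|\lambda-\lambda^*|+(\lambda+\lambda^*)W_2^2(G,G_*).\tag{2}$$

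Its form is the same for every $K$, which suggests that over-fitting is harmless. However, $C_2$ comes from a compactness argument. The authors caution that their rates may carry large constants when a network resembles a mixture, and they ask for uniform inverse bounds and minimax lower bounds. We determine how closely a fixed ReLU network can resemble a mixture with $K$ components, and what this costs in estimation.

**Relations to existing works.** Theorem 2.4 and Corollary 2.6 of [4] address distinguishability for piecewise linear maps with equal input and output dimensions, without quantitative bounds. Uniform and minimax results for a single deviated component appear in [5, 7]. Optimal rates for ordinary finite mixtures are in [8, 15]. Kivva et al. [9] prove identifiability results for ReLU generators under injectivity conditions, which we do not impose.

The closest quantitative work is by Ma, Wu and Yang [12]. They show that the worst compactly supported Gaussian location mixture needs order $\log(1/\epsilon)/\log\log(1/\epsilon)$ components to be approximated within $\epsilon$. We borrow their use of trigonometric moments in Lemma B.3. Our two-point lower bound uses the standard Gauss quadrature construction [12, 15].

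Those arguments start from a target that is already a Gaussian location mixture. A ReLU law need not be one, and it may have a smooth density with Gaussian tails. Networks with two inputs can approximately match any prescribed number of Gaussian moments [1], and other nonlinear maps preserve normality exactly [2]. Our main task is to show that no fixed ReLU law is easier to approximate than the worst compactly supported mixture.

**Contributions.** We prove three results.

1. For every non-affine ReLU generator, (2) holds with constant $K^{-K}e^{-O(K)}$, and an explicit generator attains this order (Theorems 2.5 and 3.1).
2. In dimension one, the uniform constant for $\lambda$ follows exactly one of three laws (Theorem 2.3). Faster than exponential decay forces $H_0$ to be the law of a bounded network plus independent noise with exactly the kernel's variance.
3. The sharp threshold for learning $\lambda$ against every such generator is $K\sim\frac12\log n/\log\log n$ (Corollary 3.3).

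**Organization.** Section 2 quantifies distinguishability. Section 3 derives inverse bounds and minimax rates, and Section 4 discusses limitations. The appendices contain all proofs.

**Notation.** The set $\Theta\subset\mathbb R^d$ is compact with nonempty interior. We write $\mathcal O_K(\Theta)$ for the probability measures on $\Theta$ with at most $K$ atoms, $W_2$ for the Wasserstein distance, and $\phi$ for the standard normal density. A signed measure $\sigma$ has total variation norm $\|\sigma\|$ and Fourier transform $\widehat\sigma(\omega)=\int e^{i\omega\cdot x}d\sigma$. We put $V(P,Q)=\frac12\|P-Q\|$ and

$$|\sigma|_K=\sup_{\|\omega\|\le\sqrt K}|\widehat\sigma(\omega)|\le\|\sigma\|.$$

Positive constants $c,C$ may change between lines. They may depend on the generator, on $\Theta$, and on $(\lambda^*,G_*)$ where it appears. They never depend on $K$ or $n$.

## 2 Quantitative distinguishability theory

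**Definition 2.1.** A *generator* is a continuous map $T:\mathbb R^D\to\mathbb R^d$ that is affine on each cell of a finite polyhedral subdivision of $\mathbb R^D$. Its law $H_0$ is the distribution of $T(Z)$ for $Z\sim\gamma_D$.

This covers ReLU, leaky ReLU and maxout networks, with or without skip connections and additive Gaussian noise. The law $H_0$ need not have a density.

**Definition 2.2.** The *distinguishability constant* of $H_0$ is

$$\rho_K=\inf\left\{\frac{V(P_{\lambda G},P_{\lambda'G'})}{|\lambda-\lambda'|}:\ \lambda\ne\lambda',\ G,G'\in\mathcal O_K(\Theta)\right\}.\tag{3}$$

A law on $\mathbb R$ is *matched* to the kernel if it equals $\nu*\gamma_1$ for a compactly supported probability measure $\nu$.

Let $\mathcal S_K(\Theta)$ consist of the finitely supported signed measures on $\Theta$ with total mass one, at most $K$ positive atoms and at most $K$ negative atoms. For $\lambda>\lambda'$,

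$$P_{\lambda'G'}-P_{\lambda G}=(\lambda-\lambda')(H_0-\mu*\gamma_d),\qquad \mu=\frac{\lambda G-\lambda'G'}{\lambda-\lambda'}\in\mathcal S_K(\Theta).\tag{4}$$

Every $\mu\in\mathcal S_K(\Theta)$ arises in this way, with $\lambda=1$ and $\lambda'=\|\mu_-\|/\|\mu_+\|$. Hence $\rho_K=\frac12\inf_{\mu\in\mathcal S_K(\Theta)}\|H_0-\mu*\gamma_d\|\le1$.

**Theorem 2.3.** Let $d=1$, let $D$ be arbitrary, and let $T$ be a non-affine generator. Exactly one of the following cases occurs, and its bounds hold for all $K\ge1$.

(a) $H_0$ has no $C^\infty$ density. Let $r\ge0$ be the least integer for which the distributional derivative $H_0^{(r)}$ is not a locally integrable function. Then
$$cK^{-r/2}\le\rho_K\le CK^{-r/2}.$$

(b) $H_0$ has a $C^\infty$ density and is not matched. Then
$$e^{-CK}\le\rho_K\le Ce^{-cK}.$$

(c) $H_0=\nu*\gamma_1$ is matched. Then $\nu$ is the law of a bounded nonconstant generator, and
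$$e^{-CK}K^{-K}\le\rho_K\le e^{CK}K^{-K}.$$

In particular, no scalar network has a constant of order $e^{-\sqrt K}$, $K^{-K/2}$ or $e^{-K^2}$.

**Example 2.4.** Put $\operatorname{clip}(y)=y_+-(y-1)_+$ and consider $T(z)=\sigma z_1+\operatorname{clip}(z_2)$ with $\sigma\ge0$. This generator is in case (a) with $r=0$ when $\sigma=0$, in case (c) when $\sigma=1$, and in case (b) otherwise. The generator $|z_1|+\dots+|z_r|$ realizes case (a) for any $r\ge1$.

**Proof sketch for the gap between (b) and (c).** Consider the entire function $B(t)=e^{-t^2/2}\,\mathbb Ee^{tT(Z)}$. Approximating $H_0$ by mixtures amounts to approximating $B$ by sums of $2K$ exponentials. If the maximum modulus of $B$ grows like $e^{c|t|^2}$, such sums cannot follow it beyond radius $C\sqrt K$. This gives $\rho_K\ge e^{-CK}$.

Otherwise, we use a differential system obtained by integrating by parts over the cells of $T$. It controls $B$ on the two diagonals of the complex plane, and the Phragmén–Lindelöf principle then shows that $B$ has exponential type. Next, the behavior of $T$ along its directions of fastest growth expresses $B$ as the Laplace transform of a positive measure, up to an error $O(e^{-ct^2})$. An error of exponential type cannot be this small unless it vanishes. So the law is matched, and positivity yields the bound $K^{-K}e^{-O(K)}$.

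The worst case is the same in every dimension. Choose $\theta_0$ and $\xi$ with $0<\|\xi\|\le1$ and $\theta_0+[0,1]\xi\subset\Theta$, and define

$$T_\circ(z)=\theta_0+(z_1,\dots,z_d)+\operatorname{clip}(z_{d+1})\,\xi.\tag{5}$$

This generator consists of two ReLU units and a linear skip connection.

**Theorem 2.5.** For all $d,D$ and every non-affine generator, $\rho_K\ge e^{-CK}K^{-K}$. If the law of $u\cdot T(Z)$ is unmatched for some unit vector $u$, then $\rho_K\ge e^{-CK}$. For $T_\circ$ we have $\rho_K\le2/\sqrt{(2K)!}\le e^{CK}K^{-K}$.

**Variational autoencoders.** Further orders appear when $d\ge2$. For a bounded decoder whose noise matches the kernel, the dimension of its image decides the order.

**Proposition 2.6.** Let $H_0=\nu*\gamma_d$, where $\nu$ is the law of a generator with values in $\Theta$. Let $m\ge1$ be the largest rank of its affine pieces. Then $\log(1/\rho_K)\asymp K^{1/m}\log K$ as $K\to\infty$.

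## 3 Convergence rates of parameter estimation

### 3.1 Inverse bounds in the over-fitted setting

**Theorem 3.1.** Fix $\lambda^*\in(0,1]$ and a mixing measure $G_*$ on $\Theta$ with $k_*$ atoms.

(a) For every non-affine generator and all $K\ge k_*$, $\lambda\in[0,1]$ and $G\in\mathcal O_K(\Theta)$,
$$V(P_{\lambda G},P_{\lambda^*G_*})\ge c\rho_K\overline W_2\ge e^{-CK}K^{-K}\,\overline W_2.$$

(b) For $T_\circ$, any $\lambda^*<1$ and any $K>k_*$, there are $\lambda$ and $G\in\mathcal O_K(\Theta)$ with $\overline W_2\ge1-\lambda^*$ and
$$V(P_{\lambda G},P_{\lambda^*G_*})\le\frac{2}{\sqrt{(2K-2k_*)!}}\,\overline W_2.$$

The law of $T_\circ$ satisfies the distinguishability condition of [4] for every $K$ and in every order. Indeed, it is $\nu*\gamma_d$ with $\nu$ of infinite support, whereas finite combinations of kernels and their derivatives deconvolve to distributions with finite support. Thus the constant in (2) cannot be independent of $K$, and its worst order over ReLU generators is $K^{-K}e^{O(K)}$.

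### 3.2 Minimax rates for the deviated proportion

Given $n$ independent observations from (1), define

$$R_{n,K}=\inf_{\widehat\lambda}\ \sup_{\lambda\in[0,1],\,G\in\mathcal O_K(\Theta)}\mathbb E_{\lambda,G}|\widehat\lambda-\lambda|.$$

**Theorem 3.2.** The following hold for all $n,K\ge1$.

(a) Every non-affine generator has $R_{n,K}\le e^{CK}K^K/\sqrt n$. The factor $K^K$ can be dropped if some unit projection of $H_0$ is unmatched.

(b) The generator $T_\circ$ has $R_{n,K}\ge\frac1{24}\min\{1,\sqrt{(2K)!/n}\}$.

Stirling's formula turns these bounds into a sharp threshold.

**Corollary 3.3.** Let $K\sim\alpha\log n/\log\log n$ with $\alpha>0$.

(a) If $\alpha<1/2$, every non-affine generator has $R_{n,K}\le n^{\alpha-1/2+o(1)}$, with equality for $T_\circ$.

(b) If $\alpha>1/2$, then $T_\circ$ has $R_{n,K}\ge1/24$ for all large $n$.

## 4 Discussion

Over-fitting leaves the form of (2) unchanged, but it can multiply the required sample size by $K^{2K}e^{O(K)}$. No non-affine ReLU generator is worse than this. A faster than exponential loss requires every projection of the generator to match the kernel's variance exactly.

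Our constants depend on the network. Some dependence is unavoidable, since a network can be arbitrarily close to an affine one whose law is a kernel. We do not identify the constants in the factors $e^{O(K)}$. We also do not claim matching minimax lower bounds in cases (a) and (b) of Theorem 2.3. Kernels with unknown covariances, and a full classification for $d\ge2$, remain open.

---

## A Additional results: the structure of scalar generators

Throughout this appendix $d=1$, and $T$ equals $T_i(z)=b_i+a_i\cdot z$ on the full-dimensional cell $\Omega_i$. Put

$$M(t)=\mathbb Ee^{tT(Z)},\qquad B(t)=e^{-t^2/2}M(t).$$

Since $T$ is Lipschitz, $B$ is entire and $|B(t)|\le Ce^{C|t|^2}$.

### A.1 A triangular differential system

Differential systems indexed by faces are a known tool for Gaussian probabilities of polyhedra [10]. We need the following form.

**Lemma A.1.** There is a finite list of finite measures $\pi_l$ on $\mathbb R$, with labels $(b_l,v_l)\in\mathbb R\times[0,\infty)$, such that:

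(i) The list contains the image under $T$ of each restriction $\gamma_D|_{\Omega_i}$, with label $(b_i,\|a_i\|^2)$.

(ii) For some $\kappa>0$, all integrals $\int e^{\kappa x^2}d\pi_l$ are finite. If $v_l=0$, then $\pi_l$ is concentrated at $b_l$.

(iii) For some real constants $c_{lj}$, the transforms $F_l(t)=\int e^{tx}d\pi_l$ satisfy
$$F_l'=(b_l+v_lt)F_l+\sum_{j:\,v_j<v_l}c_{lj}F_j.\tag{6}$$

*Proof.* Given a polyhedron $\Omega\subset\mathbb R^k$ and an affine function $\ell(w)=b+a\cdot w$, give the image of $\gamma_k|_\Omega$ under $\ell$ the label $(b,\|a\|^2)$. It satisfies (ii). Let $F$ be its transform. The divergence theorem for the field $a\,e^{t\ell(w)}\phi(w)$ gives

$$F'=(b+\|a\|^2t)F-\sum_{\Gamma}(a\cdot n_\Gamma)\int_\Gamma e^{t\ell}\phi,$$

where $\Gamma$ runs over the facets and $n_\Gamma$ is the outer unit normal.

Use orthonormal coordinates on the hyperplane of $\Gamma$, centered at its point nearest the origin. The integral over $\Gamma$ becomes a constant times a transform of the same kind in dimension $k-1$. Its second label is $\|a\|^2-(a\cdot n_\Gamma)^2$, which is smaller than $\|a\|^2$ whenever its coefficient is nonzero. Start from the cells and iterate. The process ends by dimension zero. ∎

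### A.2 Regularity and non-normality

Let $\mathcal Lh=h'+xh$, so that $\mathcal L^jh=\phi\cdot(h/\phi)^{(j)}$.

**Lemma A.2.** There is a finite set $\mathcal B$ such that $H_0$ is the sum of point masses on $\mathcal B$ and a measure with density $h$. On each component of $\mathbb R\setminus\mathcal B$, the function $h$ is the restriction of an entire function. For all $j\ge1$,

$$\int_{\mathbb R\setminus\mathcal B}\big(|h^{(j)}|+|\mathcal L^jh|\big)\le(Cj)^{j/2}.\tag{7}$$

*Proof.* Let $\mathcal B=\{b_l:v_l=0\}$. Inverting the transforms in (6) gives the distributional identity

$$v_l\pi_l'=(b_l-x)\pi_l+\sum_jc_{lj}\pi_j.$$

Off $\mathcal B$, the vector $\boldsymbol\pi=(\pi_l)_{v_l>0}$ therefore solves a linear differential system with coefficients affine in $x$. On each component its density extends to an entire function. Grönwall's inequality bounds this extension by

$$\|\boldsymbol\pi(x+z)\|\le\|\boldsymbol\pi(x)\|\,e^{C(1+|x|+|z|)|z|},\qquad z\in\mathbb C.$$

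The numbers $h^{(j)}(x)$ and $\mathcal L^jh(x)$ are the $j$th derivatives at $z=0$ of $h(x+z)$ and $h(x+z)e^{xz+z^2/2}$. Cauchy's estimate on $|z|=\sqrt j$ bounds both by

$$Cj!\,j^{-j/2}\|\boldsymbol\pi(x)\|e^{C(1+|x|+\sqrt j)\sqrt j}\le(C'j)^{j/2}\|\boldsymbol\pi(x)\|e^{\kappa x^2}.$$

Integrating and using Lemma A.1(ii) proves (7). ∎

The next lemma excludes a degenerate case. Its proof uses a classical elimination argument for iterated integrals; compare [3].

**Lemma A.3.** If $T(Z)\sim N(b,1)$, then $T$ is affine.

*Proof.* Add $e^{bt+t^2/2}$ to the system (6), with label $(b,1)$, and order the system by nondecreasing $v_l$. Let $J$ be the set of $l$ for which $F_l$ is outside the $\mathbb C(t)$-span of its predecessors. We claim that every $F_l$ is a constant linear combination of the $F_j$ with $j\in J$, $j\le l$ and the same label as $F_l$.

We induct on $l$. If $l\notin J$, write $F_l=\sum_{j\in J,\,j<l}R_jF_j$ with rational functions $R_j$. By the induction hypothesis, we may rewrite the equations (6) up to index $l$ so that their sums involve only $j\in J$. Differentiating the relation and comparing coefficients gives

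$$R_j'+\big(b_j-b_l+(v_j-v_l)t\big)R_j=c_{lj}-\sum_{i:\,v_i>v_j}c_{ij}R_i.\tag{8}$$

If $v_j=v_l$, the right side vanishes. The rational function $R_j$ is then constant, and it is zero unless $b_j=b_l$.

Treat the remaining $j$ in decreasing order of $v_j$. At each stage the right side of (8) is constant. A pole of $R_j$ would produce a pole on the left, and a nonzero polynomial $R_j$ would produce a polynomial of positive degree. Hence $R_j=0$, which proves the claim.

The identity $\sum_{\text{cells}}F_i-e^{bt+t^2/2}=0$ therefore holds separately for each label. Since $F_i(0)>0$ for every cell, all cells have label $(b,1)$. Thus $\mathbb E\|\nabla T(Z)\|^2=1=\operatorname{Var}T(Z)$.

Let $w_k$ be the squared norm of the degree $k$ part of the Hermite expansion of $T$. The last identity reads $\sum_{k\ge1}kw_k=\sum_{k\ge1}w_k$. So $w_k=0$ for $k\ge2$, and $T$ is affine. ∎

### A.3 A growth dichotomy

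We use a standard uniqueness principle.

**(U)** Let $g$ be continuous on $\{\Re t\ge0\}$ and holomorphic inside, with $|g(t)|\le Ce^{C|t|}$. If $g(t)=O(e^{-\delta t^2})$ as $t\to+\infty$ for some $\delta>0$, then $g=0$.

To verify it, note that $F(w)=g(w^{2/3})e^{-2Cw^{2/3}}$ is bounded on the right half-plane. For each $N>0$, the function $F(w)e^{Nw}$ is bounded on the imaginary axis and on the positive axis. Apply Phragmén–Lindelöf in the two quadrants and then in the half-plane. This gives $|F(w)e^{Nw}|\le\sup|F|$, and letting $N\to\infty$ proves (U).

**Proposition A.4.** At least one of the following holds.

(i) There are $c,R_0>0$ such that $\max_{|t|=R}|B(t)|\ge e^{cR^2}$ for all $R\ge R_0$.

(ii) $H_0=\nu*\gamma_1$, where $\nu$ is the law of a bounded generator.

*Proof.* Suppose (i) fails. Then $\log\max_{|t|=R_k}|B(t)|=o(R_k^2)$ along a sequence $R_k\to\infty$.

**Step 1 - Exponential type.** By (6), the vector $Y=e^{-t^2/2}(F_l)_l$ solves $Y'=(tS+A)Y$, where $S=\operatorname{diag}(v_l-1)$ and $A$ is a constant matrix. On a ray $t=\zeta y$ with $\zeta^2=\pm i$ and $y\ge0$,

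$$\frac{dY}{dy}=(\pm iyS+\zeta A)Y.$$

The matrix $iyS$ is skew-Hermitian, so $\frac d{dy}\|Y\|^2\le2\|A\|\|Y\|^2$. Hence $|B(t)|\le C_0e^{\|A\||t|}$ on these four rays.

In the sector $|\arg t|\le\pi/4$, consider the subharmonic function $\log|C_0^{-1}B(t)e^{-\sqrt2\|A\|t}|$. It is nonpositive on the two sides and at most $o(R_k^2)$ on the arc $|t|=R_k$. The harmonic measure of that arc from a fixed point is $O(R_k^{-2})$, as the map $t\mapsto t^2$ shows. So the function is nonpositive throughout the sector. The other three sectors are treated by rotation, and we obtain

$$|B(t)|\le Ce^{C|t|},\qquad t\in\mathbb C.\tag{9}$$

**Step 2 - Directions of fastest growth.** By [13], there are nonempty index sets $I_k$ such that $T=\max_k\min_{i\in I_k}T_i$. Deleting the intercepts gives a positively homogeneous function $T_\infty$ with $|T-T_\infty|\le\beta:=\max_i|b_i|$. Let $s=\max_{\|u\|=1}T_\infty(u)$. For $t>0$,

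$$M(t)=(2\pi)^{-D/2}\,t^D\int\exp\{tT(ty)-t^2\|y\|^2/2\}\,dy.\tag{10}$$

Laplace's principle gives $t^{-2}\log M(t)\to s_+^2/2$. Now (9) excludes $s>1$, while (U) and $B(0)=1$ exclude $s<1$. Thus $s=1$. Let $U$ be the set of unit vectors with $T_\infty(u)=1$.

Fix $u\in U$. Discard every set $I_k$ that contains an index with $a_i\cdot u<1$. From the remaining sets, discard the indices with $a_i\cdot u>1$. Since $T_\infty(u)=1$, at least one set remains and none becomes empty. Call the resulting max-min function $T^u$.

For $y$ near $u$ and large $t$, the values $T_i(ty)$ in the three groups $a_i\cdot u<1$, $a_i\cdot u=1$ and $a_i\cdot u>1$ are ordered by group. Hence there are $\eta,t_0>0$ such that

$$T(ty)=T^u(ty)\qquad\text{for }\|y-u\|\le\eta,\ t\ge t_0.\tag{11}$$

Write $T^u(z)=u\cdot z+g_u(z)$. All surviving pieces have $a_i\cdot u=1$, so the generator $g_u$ depends only on the component of $z$ orthogonal to $u$. Let $g_{u,\infty}$ be its version without intercepts. For $w\perp u$ and small $\epsilon>0$, equation (11) gives

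$$1+\epsilon g_{u,\infty}(w)=T_\infty(u+\epsilon w)\le\sqrt{1+\epsilon^2\|w\|^2}.$$

Therefore $g_{u,\infty}\le0$ and $g_u\le\beta$. It follows that $T_\infty(y)\le u\cdot y<1$ for unit vectors $y\ne u$ near $u$. The compact set $U$ is thus discrete, and so finite.

**Step 3 - The tail expansion is exact.** The function $T_\infty(y)-\|y\|^2/2$ is at most $\|y\|-\|y\|^2/2$, and it attains its maximum $1/2$ exactly on $U$. Take disjoint balls around the points of $U$ on which (11) holds. Outside their union, the function is at most $\frac12-2\delta(1+\|y\|^2)$ for some $\delta>0$. After decreasing $\delta$, the same bound holds for $u\cdot y-\|y\|^2/2$ outside the ball around $u$.

Apply (10) to $T$ and to each $T^u$, using $T^u(z)\le u\cdot z+\beta$. As $t\to+\infty$,

$$M(t)=\sum_{u\in U}\mathbb Ee^{tT^u(Z)}+O\big(e^{(1/2-\delta)t^2}\big).$$

Since $u\cdot Z$ and $g_u(Z)$ are independent, this says

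$$B(t)-\sum_{u\in U}\mathbb Ee^{tg_u(Z)}=O(e^{-\delta t^2}).$$

By (9) and $g_u\le\beta$, the left side satisfies the hypotheses of (U). It therefore vanishes for $\Re t\ge0$.

Setting $t=0$ shows that $U$ has a single element $u$. The identity on the imaginary axis gives $H_0=\nu*\gamma_1$, where $\nu$ is the law of $g_u(Z)$. The moment generating function of $\nu$ is $B$, so (9) forces $\nu$ to have compact support. Since $g_u$ is continuous and $\gamma_D$ has full support, $g_u$ is bounded. ∎

**Corollary A.5.** If $T$ is non-affine and $H_0=\nu*\gamma_1$ is matched, then $\nu$ is the law of a bounded nonconstant generator. In particular, $\nu$ dominates a positive multiple of Lebesgue measure on some interval.

*Proof.* A matched law satisfies (9), so alternative (ii) holds. The measure $\nu$ is determined by its Fourier transform. Its generator is nonconstant by Lemma A.3. A cell on which this generator has nonzero gradient supplies the interval. ∎

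## B Proofs of Section 2

### B.1 Lower bounds in the Fourier domain

In the next two lemmas $d=1$ and $\Theta\subset[-\tau,\tau]$ with $\tau\ge1$. Put $B_\mu(t)=\int e^{t\theta}d\mu(\theta)$. The first lemma is an extrapolation inequality of Turán type [14].

**Lemma B.1.** If $\mu\in\mathcal S_K(\Theta)$ and $|H_0-\mu*\gamma_1|_K\le1$, then

$$|B_\mu(t)|\le\exp\big(6K+4\tau\sqrt K\,|t|\big),\qquad t\in\mathbb C.$$

*Proof.* The hypothesis gives $|B_\mu(i\omega)|\le2e^{K/2}$ for $|\omega|\le\sqrt K$. Let $\theta_1,\dots,\theta_N$ be the atoms of $\mu$, so $N\le2K$. Set

$$\delta=\frac1{4\tau\sqrt K},\qquad z_j=e^{i\delta\theta_j},\qquad w=\frac t{i\delta}.$$

Then $|z_j-1|\le1/4$, and $z_j^w=e^{t\theta_j}$ for the principal branch.

On the circle $|z-1|=1/2$ we have $|z^w|\le2^{|w|}$. By Cauchy's formula, the divided differences of $z^w$ of order $k$ at these nodes are at most $2\cdot4^k2^{|w|}$ in modulus. The corresponding Newton basis polynomial has absolute coefficient sum at most $2^k$. Thus the polynomial $\sum_{k<N}p_kz^k$ that interpolates $z^w$ at the nodes has $\sum_k|p_k|\le8^N2^{|w|}$.

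Finally, $B_\mu(t)=\sum_{k<N}p_kB_\mu(ik\delta)$, and $k\delta\le\sqrt K$ for $k<N$. So $|B_\mu(t)|\le2e^{K/2}64^K2^{|w|}$, which implies the claim. ∎

**Lemma B.2.** If the law $H_0$ of a scalar generator is not matched, then $|H_0-\mu*\gamma_1|_K\ge e^{-CK}$ for all $\mu\in\mathcal S_K(\Theta)$.

*Proof.* Let $\Delta=|H_0-\mu*\gamma_1|_K$. We may assume $\Delta e^{K/2}\le1$. Alternative (i) of Proposition A.4 holds. Choose $L\ge\max(2,R_0)$ with $cL^2\ge7+4\tau L$. By Lemma B.1, the entire function $g=B-B_\mu$ has the following properties:

- $|g(t_*)|\ge1$ at some point with $|t_*|=L\sqrt K$;
- $|g|\le e^{C_1K}$ on the disc $|t|\le2L\sqrt K$;
- $|g|\le\Delta e^{K/2}$ on the segment $i[-\sqrt K,\sqrt K]$.

Remove the segment from the disc. The harmonic measure of the segment from $t_*$ is at least some $\vartheta>0$, which by scaling depends only on $L$. The two-constants theorem gives $1\le(\Delta e^{K/2})^{\vartheta}e^{C_1K}$. ∎

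The next lemma adapts the trigonometric moment method of [12]. It counts only the positive atoms, which is what gives the sharp exponent for signed measures.

**Lemma B.3.** Let a probability measure $\nu$ on $\mathbb R^m$ dominate a positive multiple of Lebesgue measure on a cube. Let $\mu$ be a finitely supported signed measure with at most $K$ positive atoms. Then, with $N=\lfloor K^{1/m}\rfloor$,

$$|(\nu-\mu)*\gamma_m|_K\ge e^{-CN}N^{-mN}.$$

*Proof.* We may assume that the cube has side $\ell\le1$. Put $\delta=(mN)^{-1/2}$ and $c_1=\ell/(24e)$. For an interval $I$ of length $\ell$ and any $\zeta\in\mathbb C$,

$$\frac1\ell\int_I\log|e^{i\delta\theta}-\zeta|\,d\theta\ge\log\big(c_1\delta(1+|\zeta|)\big).$$

This is clear if $|\zeta|\ge2$. Otherwise, let $e^{i\delta\theta'}$ be the point of the arc nearest to $\zeta$. Then $|e^{i\delta\theta}-\zeta|\ge\delta|\theta-\theta'|/4$, and the mean of $\log|\theta-\theta'|$ over $I$ is at least $\log(\ell/(2e))$.

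Factor a polynomial $p(z)=\sum_{k\le N}p_kz^k$. Its absolute coefficient sum is at most the modulus of its leading coefficient times $\prod(1+|\zeta|)$, taken over its roots. Jensen's inequality therefore gives

$$\int_I|p(e^{i\delta\theta})|^2d\theta\ge\ell(c_1\delta)^{2N}\sum_k|p_k|^2.$$

The Gram matrix on the cube is a Kronecker product. So the same inequality holds in $m$ variables, for degree at most $N$ in each, with constant $\ell^m(c_1\delta)^{2mN}$.

Since $(N+1)^m>K$, there is such a polynomial with $\sum_k|p_k|^2=1$ for which

$$q(\theta)=|p(e^{i\delta\theta_1},\dots,e^{i\delta\theta_m})|^2$$

vanishes at every positive atom of $\mu$. Hence $\int q\,d\mu\le0$. The frequencies of $q$ have norm at most $\sqrt N$, and its coefficients have absolute sum at most $(N+1)^m$. Consequently

$$c\,(c_1\delta)^{2mN}\le\int q\,d(\nu-\mu)\le(N+1)^me^{N/2}\,|(\nu-\mu)*\gamma_m|_K.\qquad∎$$

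### B.2 Proof of Theorem 2.3

Matched laws have smooth densities, so the three cases are exclusive and exhaustive.

**Step 1 - Lower bounds.** Lemma B.2 handles case (b). Corollary A.5 and Lemma B.3 with $m=1$ handle case (c).

In case (a), Lemma A.2 shows that either $H_0$ has an atom or some derivative of $h$ jumps. Thus $r$ is finite and

$$H_0^{(r)}=\sum_{b\in\mathcal B}\alpha_b\delta_b+h^{(r)}(x)\,dx,$$

where the $\alpha_b$ are not all zero and $h^{(r)}$ is integrable with bounded variation. It follows that

$$\widehat H_0(\omega)=(i/\omega)^r\sum_b\alpha_be^{ib\omega}+O(\omega^{-r-1}),\qquad\omega\to+\infty.$$

The mean of $|\sum_b\alpha_be^{ib\omega}|^2$ over $[R,2R]$ tends to $\sum_b\alpha_b^2>0$. So for every large $R$, some $\omega\in[R,2R]$ has $|\widehat H_0(\omega)|\ge cR^{-r}$.

Take $R=L\sqrt K$ for a large constant $L$, and let $\mu\in\mathcal S_K(\Theta)$ satisfy $\|H_0-\mu*\gamma_1\|\le1$. At this $\omega$, Lemma B.1 gives

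$$e^{-\omega^2/2}|B_\mu(i\omega)|\le e^{-R^2/4}\le cR^{-r}/2.$$

Hence $\|H_0-\mu*\gamma_1\|\ge cR^{-r}/2$, as required.

**Step 2 - Reduction to polynomial approximation.** Translate $T$ and $\Theta$ so that $0$ is interior to $\Theta$. Define $e_k(H)=\inf_{\deg p\le k}\|H-p\phi\|$. We claim that

$$\rho_K\le e_{2K-1}(H_0).\tag{12}$$

Given $p$ of degree at most $2K-1$, add a constant to make $\int p\phi=1$. This at most doubles the error. Expand $p=\sum_{k<2K}p_k\mathrm{He}_k/k!$ in Hermite polynomials, so that $p_0=1$. An arbitrarily small perturbation ensures $p_{2K-1}\ne0$.

Let $\mu_\epsilon$ be the signed measure on $\{\epsilon,2\epsilon,\dots,2K\epsilon\}$ with moments $p_0,\dots,p_{2K-1}$. By Lagrange interpolation, its weight at $j\epsilon$ is

$$\frac{p_{2K-1}\,\epsilon^{1-2K}}{\prod_{i\ne j}(j-i)}\,(1+O(\epsilon))$$

as $\epsilon\to0$ with $K$ and $p$ fixed. These signs alternate, so $\mu_\epsilon\in\mathcal S_K(\Theta)$ for small $\epsilon$. Taylor's formula in $L^1$ reads

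$$\phi(\cdot-\theta)=\phi\sum_{k<2K}\mathrm{He}_k\,\theta^k/k!+O(|\theta|^{2K}).$$

Thus $\|\mu_\epsilon*\gamma_1-p\phi\|=O(\epsilon)$, which proves (12).

**Step 3 - Upper bounds.** We use Freud's Jackson–Favard inequality [6, 11]. For $k\ge1$ and locally absolutely continuous $g$ with $g'\phi\in L^1$, it states that

$$\inf_{\deg p\le k}\|(g-p)\phi\|_1\le C_Fk^{-1/2}\|g'\phi\|_1,$$

with an absolute constant $C_F$. Subtracting a polynomial from $g=h/\phi$ gives

$$e_k(h)\le C_Fk^{-1/2}e_{k-1}(\mathcal Lh)\tag{13}$$

for any locally absolutely continuous $h$ with $h,\mathcal Lh\in L^1$. If $h$ has finitely many jumps, replacing them by steep ramps shows that $e_k(h)\le C_Fk^{-1/2}\|\mathcal Lh\|$, where $\mathcal Lh$ is now a measure.

In case (a), the bound $\rho_K\le1$ covers $r=0$ and bounded $K$. Otherwise, apply (13) $r-1$ times and then apply the version with jumps. The norm $\|\mathcal L^rh\|$ is finite by Lemma A.2, so $\rho_K\le CK^{-r/2}$.

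In case (b), apply (13) $j\le K$ times and use (7). This gives $\rho_K\le(C_1j/K)^{j/2}$ with $C_1\ge1$. For large $K$, the choice $j=\lfloor K/(eC_1)\rfloor$ yields $\rho_K\le Ce^{-cK}$.

In case (c), we have $\mathcal L^jh=\int\theta^j\phi(\cdot-\theta)\,d\nu(\theta)$, whose norm is at most $C^j$. Applying (13) $2K-1$ times gives $\rho_K\le C^K/\sqrt{(2K-1)!}\le e^{CK}K^{-K}$. ∎

### B.3 Proof of Theorem 2.5

Choose a unit vector $u$ such that $u\cdot T$ is non-affine. Projection onto $u$ maps $\gamma_d$ to $\gamma_1$ and maps $\mathcal S_K(\Theta)$ into $\mathcal S_K([-\tau,\tau])$ for some $\tau\ge1$. It does not increase $|\cdot|_K$. Thus (4), Lemma B.2, Corollary A.5 and Lemma B.3 give

$$|\lambda-\lambda'|\le e^{CK}K^K\,|P_{\lambda G}-P_{\lambda'G'}|_K\qquad\text{for all }G,G'\in\mathcal O_K(\Theta).\tag{14}$$

If some unit projection is unmatched, Lemma B.2 applied to it gives (14) without the factor $K^K$. This proves both lower bounds.

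For $T_\circ$, write $H_0=\nu*\gamma_d$, where $\nu$ is supported on the segment $\theta_0+[0,1]\xi$. Let $\nu_k$ be its $k$-point Gauss quadrature. This is a probability measure on the segment that matches the first $2k-1$ moments of $\nu$.

Divergences between $\nu_k*\gamma_d$ and $H_0$ reduce to the coordinate along $\xi$. Center that coordinate at the mean of $\nu$. Both mixing measures then lie in $[-1,1]$, and Jensen's inequality shows that the density of $\nu*\gamma_1$ is at least $e^{-1/2}\phi$. The Hermite expansion, used as in [15], gives

$$\chi^2(\nu_k*\gamma_d\,\|\,H_0)\le e^{1/2}\sum_{j\ge2k}\frac4{j!}\le\frac{14}{(2k)!}.\tag{15}$$

Since $V\le\frac12\sqrt{\chi^2}$, we conclude that $\rho_K\le V(\nu_K*\gamma_d,H_0)\le2/\sqrt{(2K)!}$. ∎

### B.4 Proof of Proposition 2.6

Project orthogonally onto the column space of an affine piece of rank $m$. The image of $\nu$ dominates a multiple of Lebesgue measure on a cube in $\mathbb R^m$. Lemma B.3 then gives $\log(1/\rho_K)\le CK^{1/m}\log K$ for large $K$.

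Conversely, the support of $\nu$ lies in finitely many affine subspaces of dimension at most $m$. On this support, the polynomials of degree less than $N$ span a space of dimension at most $CN^m$. Take $N=\lfloor cK^{1/m}\rfloor$ with $c$ small. Carathéodory's theorem provides $\nu'\in\mathcal O_K(\Theta)$ that matches all these moments.

Let $\tau=\max_{\theta\in\Theta}\|\theta\|$. The Cauchy–Schwarz inequality gives

$$\|(\nu-\nu')*\gamma_d\|^2\le\iint e^{\theta\cdot\theta'}\,d(\nu-\nu')(\theta)\,d(\nu-\nu')(\theta')\le4\sum_{j\ge N}\frac{\tau^{2j}}{j!}.$$

The right side is at most $e^{-cN\log N}$ for large $N$. ∎

## C Proofs of Section 3

### C.1 Proof of Theorem 3.1

**Step 1 - A Wasserstein bound free of $K$.** This step is a trigonometric version of the polynomial comparison arguments in [15]. Let $G_*=\sum_ip_i^*\delta_{\theta_i^*}$, let $G$ be any probability measure on $\Theta$, and put $\epsilon=\sup_{\|\omega\|\le1}|\widehat G(\omega)-\widehat G_*(\omega)|$. Define

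$$s_i(\theta)=\sum_{j=1}^d\sin^2\big(\eta(\theta_j-\theta^*_{ij})\big),\qquad q=\prod_is_i,\qquad q_i=1-\Big(1-\prod_{j\ne i}\frac{s_j}{s_j(\theta_i^*)}\Big)^2.$$

Fix $\eta>0$ so small that $s_i(\theta)\asymp\|\theta-\theta_i^*\|^2$ on $\Theta$ and all frequencies of $q$ and $q_i$ have norm at most one.

Let $(A_i)$ be a Voronoi partition of $\Theta$ around the atoms of $G_*$. On $\Theta$ we have $q\asymp\min_i\|\theta-\theta_i^*\|^2$ and $|q_i-1_{A_i}|\le Cq$. Integrating $q$ and $q_i$ against $G-G_*$ gives

$$\int q\,dG\le C\epsilon,\qquad|G(A_i)-p_i^*|\le C\epsilon.$$

Transport each cell to its atom and then correct the weights. This shows that $W_2^2(G,G_*)\le C\epsilon$.

**Step 2 - Part (a).** We have the identity

$$\lambda^*(G-G_*)*\gamma_d=P_{\lambda G}-P_{\lambda^*G_*}+(\lambda-\lambda^*)(H_0-G*\gamma_d).$$

Write $V=V(P_{\lambda G},P_{\lambda^*G_*})$. Taking Fourier transforms gives $\lambda^*e^{-1/2}\epsilon\le2V+2|\lambda-\lambda^*|$. By Step 1, definition (3) and $\rho_K\le1$,

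$$\overline W_2\le C(V+|\lambda-\lambda^*|)\le2CV/\rho_K.$$

Theorem 2.5 completes part (a).

**Step 3 - Part (b).** Take $\lambda=1$ and $G=\lambda^*G_*+(1-\lambda^*)\nu_{K-k_*}$. Then $\overline W_2\ge1-\lambda^*$ and

$$P_{\lambda G}-P_{\lambda^*G_*}=(1-\lambda^*)(\nu_{K-k_*}*\gamma_d-H_0).$$

The claim follows from (15). ∎

### C.2 Proof of Theorem 3.2

**Part (a).** Let $P$ be the true law and $P_n$ the empirical measure. Let $(\widehat\lambda,\widehat G)$ be a measurable minimizer of $|P_{\lambda G}-P_n|_K$ over the compact set $[0,1]\times\mathcal O_K(\Theta)$. Then

$$|P_{\widehat\lambda\widehat G}-P|_K\le2|P_n-P|_K.$$

Put $g=\widehat P_n-\widehat P$. Moments of each fixed order are bounded uniformly over the model. Hence $\mathbb E|\partial^\beta g(\omega)|^2\le C/n$ for all $\omega$ and all $\beta\in\{0,1\}^d$. The Sobolev inequality on unit cubes gives

$$\mathbb E|P_n-P|_K^2\le C\sum_{\beta\in\{0,1\}^d}\int_{[-\sqrt K,\sqrt K]^d}\mathbb E|\partial^\beta g|^2\le\frac{CK^{d/2}}n.$$

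Now apply (14), or its version without $K^K$, and absorb $K^{d/4}$ into $e^{CK}$.

**Part (b).** Compare $\lambda=0$, for which the law is $H_0$, with $(\lambda_1,\nu_K)$, where

$$\lambda_1=\min\Big\{1,\sqrt{(2K)!/(14n)}\Big\}.$$

By (15),

$$\chi^2(P_{\lambda_1\nu_K}\|H_0)=\lambda_1^2\,\chi^2(\nu_K*\gamma_d\|H_0)\le1/n.$$

The two $n$-fold product laws therefore have $\chi^2$ divergence at most $e-1$, and so total variation distance less than $2/3$. Le Cam's two-point inequality gives

$$R_{n,K}\ge\frac{\lambda_1}2\Big(1-\frac23\Big)\ge\frac1{24}\min\Big\{1,\sqrt{(2K)!/n}\Big\}.\qquad∎$$
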